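# The Price of Finite Look-ahead in Bayesian Active Learning by Soft MOCU

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning by the soft mean objective cost of uncertainty (Soft MOCU) converges to the optimal classifier although it plans only one query ahead. We ask how many labels it needs, and how much can be saved by planning further ahead or by adapting its smoothing parameter. We consider binary classification with a finite pool, a correct prior on at most $N$ models, and a fixed target MOCU $\varepsilon\in(0,1/2)$. With fixed smoothing and optimal $r$-query plans that are executed in full, the worst-case expected number of labels equals

$$\max_{0\le s\le1}\;N^{s}\left(\frac{(1+2\varepsilon)^{1+s}+(1-2\varepsilon)^{1+s}}{2}\right)^{-r}$$

up to factors polynomial in $r$. The lower bound holds for every adaptive choice of the smoothing parameter, every tie-breaking rule and any amount of replanning. It also holds for expected loss reduction and for the Brier and logarithmic scores. The minimax number of labels is $\Theta(\log N)$, and random sampling attains it asymptotically. Planning any fixed fraction of this budget below one still leaves a worst-case cost that is a power of $N$, and we determine that power exactly.

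## 1 INTRODUCTION

A Bayesian active learner could in principle plan its whole labeling budget at once. This is rarely affordable, so practical methods optimize the next query, the next batch, or a shallow tree of queries. This paper determines the worst-case cost of that truncation for methods that aim directly at prediction.

The standard such method is expected loss reduction (ELR) (Roy and McCallum, 2001), which is equivalent to greedy reduction of the mean objective cost of uncertainty (MOCU) (Yoon et al., 2013). Zhao et al. (2021) explained why ELR can get stuck. They smoothed its objective with a parameter $k$, proved that the resulting Soft MOCU method converges on finite problems, and suggested adapting $k$ during learning. Tan et al. (2023) proved convergence for strictly proper scores. The logarithmic score gives the expected predictive information gain (EPIG) (Bickford Smith et al., 2023). These convergence theorems do not bound the number of labels.

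The closest lower bound is due to Golovin et al. (2010). For equivalence class determination, they showed that one-step rules based on the class posterior can lose a factor $\Omega(N/\log N)$. In their example the target cannot be queried, and useful tests tie with dummy tests. Mussmann et al. (2022) gave a failure of one-step error reduction that two-step planning repairs. Hassoon and Dredze (2026) showed that bounded-depth planners can fail when experiments must first be unlocked. On the positive side, approximation guarantees are known for greedy splitting with noiseless labels (Dasgupta, 2004) and for myopic Bayesian linear regression (Mussmann, 2026). We know of no matching upper and lower bounds for these prediction-oriented methods as a function of the planning depth.

We prove such bounds in the finite setting of Zhao et al. with binary labels, where every test point can be queried at any time. For $0<\eta<1/2$, let

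$$\lambda_\eta(s)=\frac{(1+2\eta)^{1+s}+(1-2\eta)^{1+s}}2,\qquad I_\eta=\lambda_\eta'(0).$$

Thus $I_\eta$ is the capacity, in nats, of a binary symmetric channel with crossover probability $1/2-\eta$. For $N$ models, depth $r$ and a fixed target MOCU $\varepsilon$, define

$$B=\frac{\log N}{I_\varepsilon},\qquad \Gamma=\max_{0\le s\le1}\frac{N^s}{\lambda_\varepsilon(s)^r}.\tag{1}$$

We first identify $B$ as the minimax label budget. We then construct one problem on which every depth-$r$ learner based on Soft MOCU, ELR, the Brier score or EPIG needs $\Omega(\Gamma/r^9)$ labels (Theorem 1). Finally, we show that block, batch and rolling versions of Soft MOCU with fixed $k$ need $O(r^7\Gamma)$ labels in expectation on every problem (Theorem 2).

In particular, the original Soft MOCU method has worst-case label complexity $\Theta(N)$, and no schedule for $k$ improves this order. Among depths $r=O(\log N)$, polylogarithmic label complexity is reached exactly when $r\ge B-O(\sqrt{B\log B})$.

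The exponent in (1) is known in information theory as the random-coding exponent of channel resolvability (Hayashi, 2011; Bastani Parizi et al., 2017). What we show is that it also governs look-ahead in active learning, in the worst case over all priors and likelihoods.

## 2 BACKGROUND

We first fix the model and then define the learners to which the bounds apply.

### 2.1 MOCU and Soft MOCU

A *problem* consists of a finite pool $\mathcal X$, a test distribution $\mu$ on it, and a prior on at most $N$ models, where $N\ge4$. Under model $\theta$, each query of $x$ returns a fresh label, equal to 1 with probability $p_\theta(x)\in[0,1]$. Unless it is specified, the true model is drawn from the prior.

For a posterior $\pi$, write $m(x)=\mathbb E_\pi p_\theta(x)$ and $\bar m(x)=\max\{m(x),1-m(x)\}$. The optimal classifier $\psi_\theta$ of model $\theta$ has accuracy $A_\theta(x)=\max\{p_\theta(x),1-p_\theta(x)\}$. The optimal Bayesian classifier (OBC) $\psi_\pi$ predicts the more probable label under $m$. MOCU is its posterior expected excess error:

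$$\mathcal M(\pi)=\mathbb E_{x\sim\mu}\mathcal M_x,\qquad \mathcal M_x=\mathbb E_\pi A_\theta(x)-\bar m(x).$$

We measure label complexity by

$$\tau=\min\{n:\mathcal M(\pi_n)\le\varepsilon\},$$

where $\pi_n$ is the posterior after $n$ labels. Throughout, $\varepsilon\in(0,1/2)$ is fixed, and $c,C$ denote positive constants that depend only on $\varepsilon$. Since $\lambda_\varepsilon\ge1$ on $[0,1]$, we have $1\le\Gamma\le N$.

A continuous convex *score* $f:[0,1]\to\mathbb R$ defines $F(\pi)=\mathbb E_{x\sim\mu}f(m(x))$. Up to a term linear in $\pi$, which cancels from expected reductions, Soft MOCU is $-F$ for

$$f_k(m)=\frac1k\log\big(e^{km}+e^{k(1-m)}\big).$$

ELR corresponds to $f_\infty(m)=\max\{m,1-m\}$. We call $f$ *admissible* if

$$0<f(0)+f(1)-2f(\tfrac12)\le6\left[f(\tfrac14)+f(\tfrac34)-2f(\tfrac12)\right].\tag{2}$$

For every $f_k$, the ratio of the two second differences is at most 4, because $\cosh2u\le\cosh^4u$. The ratio is 2 for ELR, 4 for the Brier score and less than 5.4 for negative entropy, which gives EPIG. All these scores are therefore admissible.

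### 2.2 Pool-based Active Learning with Look-ahead

A *plan* of depth $d$ is a decision tree that specifies $d$ successive queries. A *batch* is a plan whose queries do not depend on the labels. If $\pi_j$ is the posterior after the first $j$ queries of a plan started at $\pi$, its $j$-step gain is

$$G_j=\mathbb EF(\pi_j)-F(\pi).$$

By Jensen's inequality, $0\le G_1\le\dots\le G_d$.

A *depth-$r$ learner* repeats the following steps.

1. It selects an admissible score, a depth $d\le r$, and weights $\omega_1,\dots,\omega_d\ge0$ with $\omega_d>0$.
2. It maximizes $\sum_j\omega_jG_j$ over all plans, or over all batches, of depth $d$.
3. It executes a nonempty initial part of a maximizer.

Every choice, including tie-breaking, may depend on the problem and on the history. Three such learners use the fixed score $f_k$, with $0<k<\infty$, and $d=r$:

- *Block Soft MOCU* maximizes $G_r$ over plans and executes the whole plan.
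- *Batch Soft MOCU* maximizes $G_r$ over batches and executes the whole batch.
- *Rolling Soft MOCU* maximizes $G_1+\dots+G_r$ over plans and replans after each label.

For $r=1$, all three are the method of Zhao et al. (2021).

## 3 METHODS

We begin with the information that a single label must carry. We then construct the hard problem and prove the matching guarantee.

### 3.1 Analysis of a Single Label

Let $\hat A_\theta(x)$ be the probability that the predictive distribution $m(x)$ assigns to the label $\psi_\theta(x)$. It equals $\bar m(x)$ or $1-\bar m(x)$.

**Lemma 1** *For every posterior and every $x$, we have $\mathcal M_x\le1-\bar m(x)$ and*

$$\mathbb E_\pi[A_\theta(x)-\hat A_\theta(x)]\ge2\bar m(x)\,\mathcal M_x.$$

Proof. The first claim follows from $A_\theta\le1$. Let $q=\pi\{\theta:\psi_\theta(x)\ne\psi_\pi(x)\}$. Only these models contribute excess error at $x$, so $\mathcal M_x\le q$. Also $\mathbb E_\pi\hat A_\theta=\bar m-q(2\bar m-1)$. Hence $\mathbb E_\pi[A_\theta-\hat A_\theta]=\mathcal M_x+q(2\bar m-1)\ge2\bar m\mathcal M_x$. □

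We use this inequality through a comparison of experiments in the sense of Blackwell (1953). Let

$$L^*_{\eta,n}=\prod_{t=1}^n(1+2\eta\xi_t),$$

where the $\xi_t$ are independent uniform signs.

**Lemma 2** *Let $P\ll Q$ be distributions on a finite set and let $0<\eta\le1/2$. Suppose that some event $Z$ satisfies*

$$P(Z)-Q(Z)\ge2\eta\max\{Q(Z),1-Q(Z)\}.$$

*Then $\mathbb E_{Q^n}\chi(dP^n/dQ^n)\ge\mathbb E\chi(L^*_{\eta,n})$ for every $n$ and every convex $\chi$ on $[0,\infty)$.*

Proof. The assumptions imply $0<Q(Z)<1$. Under $Q$, the conditional expectation of $dP/dQ$ given $\mathbf 1_Z$ has mean one and takes two values. One is at least $1+2\eta$ and the other is at most $1-2\eta$. At these values, $\chi$ lies on or above the line that interpolates it at $1\pm2\eta$. Jensen's inequality now gives the case $n=1$. For general $n$, replace the independent factors one at a time. □

**Lemma 3** *Sampling queries independently from $\mu$ gives $\mathbb E\tau\le B$ on every problem. As $N\to\infty$, there are problems on which every querying strategy has $\mathbb E\tau\ge(1-o(1))B$.*

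Thus $B$ is the worst-case budget of a learner with unlimited planning.

Proof. For a fixed $x$, let $P$ be the joint law of $(\theta,y)$, let $Q$ be the product of its marginals, and let $Z=\{y=\psi_\theta(x)\}$. Lemmas 1 and 2, with $\chi(l)=l\log l$, show that the label carries information at least $I_{\mathcal M_x}$ about $\theta$. The function $\eta\mapsto I_\eta$, extended continuously to $[0,1/2]$, is convex and increasing. Every random query made before $\tau$ therefore reduces the expected posterior entropy by at least $I_\varepsilon$. Summing gives $I_\varepsilon\mathbb E\tau\le\log N$.

For the converse, fix $a\in(\varepsilon,1/2)$. Take $p_\theta=1/2+a\sigma_\theta$, where the $\sigma_\theta$ are $N$ rows of a Hadamard matrix, and let $\mu$ and the prior be uniform. Orthogonality gives $\mathcal M(\pi)\ge a(1-\|\pi\|_2)$. Hence $\max_\theta\pi_\tau(\theta)\ge(1-\varepsilon/a)^2$.

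We now use the argument of Arimoto (1973). Let $L_\theta$ be the likelihood ratio of the first $n$ labels with respect to the law $Q$ of fair coin labels. Since $\max_\theta\pi_n(\theta)$ is a submartingale,

$$(1-\varepsilon/a)^2\,\mathbb P(\tau\le n)\le\frac1N\mathbb E_Q\max_\theta L_\theta\le\frac1N\Big(\sum_\theta\mathbb E_QL_\theta^{1+s}\Big)^{\frac1{1+s}}=\big(N^{-s}\lambda_a(s)^n\big)^{\frac1{1+s}}.$$

For $n=\lfloor(1-\delta)\log N/I_a\rfloor$ and a sufficiently small fixed $s>0$, the right side tends to zero. Let $\delta\downarrow0$ and $a\downarrow\varepsilon$. □

### 3.2 A Hard Problem for Every Depth-$r$ Learner

Most of the prior will lie on orthogonal label patterns, a device familiar from statistical query lower bounds (Blum et al., 1994). Labels reveal these patterns quickly, but predictions move little until a pattern is nearly identified. We add rare decoy models, each identified by its own query. Testing a decoy will always offer a larger gain within the planning horizon.

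**Parameters.** Let $\zeta=(1/2-\varepsilon)/2$ and $K=\lceil\max\{100,5/\zeta\}\rceil$. Set

$$\beta=\frac1{Kr},\quad\alpha=\frac\beta{4096},\quad\gamma=\frac1{32r^2},\quad a=\varepsilon+4\beta,\quad R=96r^2N,$$

$$S=\lfloor N/4\rfloor,\qquad D=\left\lfloor\frac{\alpha\beta^3\gamma^2\,\Gamma}{16C_1}\right\rfloor.\tag{3}$$

The constant $C_1\ge1$ depends only on $\varepsilon$ and is specified in the proof of Lemma 4. Note that $D\le N/4$. Until Theorem 1 we assume $D\ge2r$.

Take $S+D$ rows of the smallest Sylvester–Hadamard matrix that has this many rows. Let $V$ index its columns together with a negated copy of each column. We obtain orthonormal sign functions $\sigma_1,\dots,\sigma_S,\sigma'_1,\dots,\sigma'_D$ on $V$, whose joint law is invariant under negation. Moreover $D\le|V|\le2N$.

**Pool.** A *grid* in an interval is the set of midpoints of a partition into equal subintervals. There are three kinds of candidates:

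- *Core* candidates are pairs $(b,v)$, with $v\in V$ and $b$ in a grid of $R(1/\beta-1)$ points in $[1/2-\beta,1/2+\beta]$.
- *Rim* candidates are pairs $(b,v)$, with $v\in V$ and $b$ in a grid of $R$ points in $[1/8,7/8]$.
- *Flags* are $D$ further candidates $z_1,\dots,z_D$.

The test distribution is uniform on the disjoint union. If $\kappa$ is the fraction of candidates that are not flags, then $1-\kappa\le\beta/R$. The core has mass $\kappa(1-\beta)$ and the rim has mass $\kappa\beta$.

**Models.** The table gives the prior mass and the probability of label 1 for each of the $2S+D+1\le N$ models.

| Model | Prior mass | Core $(b,v)$ | Rim $(b,v)$ | Flag $z_j$ |
|---|---|---|---|---|
| Signal $(i,\pm)$ | $(1-\alpha-\beta)/(2S)$ | $b\pm a\sigma_i(v)$ | $b$ | $0$ |
| Decoy $i$ | $\alpha/D$ | $b$ | $b+\gamma\sigma'_i(v)$ | $\mathbf 1\{i=j\}$ |
| Null | $\beta$ | $b$ | $b$ | $0$ |

Core probabilities lie in $[\zeta,1-\zeta]$, and rim probabilities lie in $[1/16,15/16]$.

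A posterior is *waiting* if it results from querying only flags and observing only zeros. The decoys that remain, and their flags, are *live*. At a waiting posterior:

- each live decoy has the same mass $w\ge\alpha/D$, and their total mass is at most $\alpha$;
- the null model has mass at least $\beta$;
- each signal model has mass at most $4/N$.

A plan *hits* if it observes label 1 at a flag. A hit identifies the true model.

Gains are unchanged when an affine function is subtracted from $f$, and positive scaling preserves maximizers. By (2), we may therefore assume

$$f(\tfrac12)=0,\qquad f(\tfrac14)+f(\tfrac34)=1,\qquad0\le f\le6.$$

**Lemma 4** *There are numbers $F_0$ and $H\ge\beta\gamma^2/2$, depending on $f$, with the following property. For every plan of depth at most $r$ started at a waiting posterior, the final posterior $\pi'$ satisfies*

$$0\le\mathbb EF(\pi')-F_0-H\,\mathbb P(\text{hit})\le wH/4.$$

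Up to a quarter of the value of one flag, the value of a plan is thus determined by its chance of a hit.

Proof. *The averaged score.* Let $\nu$ be the second derivative of $f$, viewed as a nonnegative measure on $(0,1)$. Then

$$f(b+u)+f(b-u)-2f(b)=\int(|u|-|b-t|)_+\,\nu(dt).\tag{4}$$

Taking $b=1/2$ with $u=1/4$ and $u=1/2$ gives $\nu([1/4,3/4])\ge4$ and $\nu([z,1-z])\le6/z$ for $0<z<1/2$.

Let $h_{\rm core}(u)$ and $h_{\rm rim}(u)$ be one half of (4), averaged over the respective grids. Both are nonnegative. For a grid of at least $R$ points in an interval of length $\ell$, the average of the integrand is at most $2u^2/\ell+|u|/R$. Hence

$$h_{\rm core}(u)\le C\Big(\frac{u^2}\beta+\frac1R\Big)\ \ (|u|\le a),\qquad h_{\rm rim}(u)\le128u^2+\frac{48}R\ \ (|u|\le\gamma).\tag{5}$$

For $t\in[1/4,3/4]$, at least $4\gamma R/3-1\ge\gamma R$ rim grid points lie within $\gamma/2$ of $t$. Therefore $h_{\rm rim}(\gamma)\ge\frac12\cdot\frac{\gamma^2}2\cdot4=\gamma^2$. Set $H=\kappa\beta h_{\rm rim}(\gamma)\ge\beta\gamma^2/2$.

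Let $F_0$ be the sum of $f(b)/|\mathcal X|$ over the core and the rim. By the sign symmetry of $V$,

$$F(\pi')-F_0=\kappa(1-\beta)\,\mathbb E_vh_{\rm core}(u(v))+\kappa\beta\,\mathbb E_vh_{\rm rim}(u'(v))+e(\pi').\tag{6}$$

Here $0\le e(\pi')\le6/R$ is the contribution of the flags, and

$$u=a\sum_i[\pi'(i,+)-\pi'(i,-)]\sigma_i,\qquad u'=\gamma\sum_i\pi'(\text{decoy }i)\,\sigma_i'.$$

After a hit, the core term vanishes and the rim term equals $H$. All terms in (6) are nonnegative, which proves the lower inequality.

*The signal models.* Let $L_\theta$ be the likelihood ratio of the labels observed by the plan with respect to the null model. Without a hit, Bayes' rule gives

$$\pi'(\theta)\le\pi(\theta)L_\theta/\beta.\tag{7}$$

For a signal model, only core queries change $L_\theta$. Under $\theta$, each such query multiplies the conditional expectation of $L_\theta^s$ by

$$(b\pm a)^{1+s}b^{-s}+(1-b\mp a)^{1+s}(1-b)^{-s}.$$

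This expression equals $\lambda_\varepsilon(s)$ at $(b,a)=(1/2,\varepsilon)$. Its derivatives in $b$ and $a$ are bounded on the relevant range, uniformly in $s\in[0,1]$. It is therefore at most $\lambda_\varepsilon(s)(1+C\beta)$, and so $\mathbb E_\theta L_\theta^s\le C\lambda_\varepsilon(s)^r$ for every plan.

Take $s$ to be a maximizer in (1). Using (7) and $\min\{1,z\}\le z^s$, we obtain

$$\mathbb E\sum_{\theta\text{ signal}}\pi'(\theta)^2=\sum_{\theta\text{ signal}}\pi(\theta)\,\mathbb E_\theta\pi'(\theta)\le\frac C{\beta\Gamma}.\tag{8}$$

*The decoys.* Before a hit, the likelihood ratio of a decoy is at most

$$(1+8\gamma)^r\le1+\frac1{2r}.\tag{9}$$

Without a hit, (7) thus bounds the final mass of each decoy by $2w/\beta$. Their expected total mass is at most $\alpha$, so

$$\mathbb E\Big[\mathbf 1\{\text{no hit}\}\sum_{\theta\text{ decoy}}\pi'(\theta)^2\Big]\le\frac{2w\alpha}\beta.\tag{10}$$

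*Combining the estimates.* Orthonormality gives $\mathbb E_vu^2\le a^2\sum_{\rm signal}\pi'(\theta)^2$ and $\mathbb E_vu'^2=\gamma^2\sum_{\rm decoy}\pi'(\theta)^2$. Insert (5), (8) and (10) into (6), and use $R\ge\Gamma$. For some $C_1\ge1$ that depends only on $\varepsilon$,

$$\mathbb EF(\pi')-F_0-H\,\mathbb P(\text{hit})\le\frac{C_1}{\beta^2\Gamma}+256\,w\alpha\gamma^2.$$

By (3), $w\ge\alpha/D$ and the choice of $\alpha$, each term on the right is at most $w\beta\gamma^2/16\le wH/8$. □

**Lemma 5** *At a waiting posterior with at least $r$ live decoys, every plan chosen by a depth-$r$ learner queries only distinct live flags for as long as their labels are zero.*

Proof. Suppose otherwise. Follow the plan through labels equal to zero, and let $i$ be the first position whose query is not a new live flag. Compare the plan with a batch of the same depth $d$ that keeps the first $i-1$ flags and continues with new live flags. For $j<i$ the two have equal $j$-step gains, because a hit leaves nothing to learn.

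Let $i\le j\le d$. The batch hits within $j$ queries with probability $jw$. Under the null model, the original plan reaches the exceptional query with certainty, so its first $j$ queries include at most $j-1$ distinct live flags. By (9), its probability of a hit within $j$ queries is at most

$$w\Big(1+\frac1{2r}\Big)\sum_{l\text{ live}}\mathbb P_{\rm null}(z_l\text{ is among the first }j\text{ queries})\le w\big(j-\tfrac12\big).$$

By Lemma 4, the $j$-step gain of the batch is larger by at least $wH/4$. Since $\omega_d>0$, the original plan is not a maximizer. □

**Theorem 1** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all $N\ge4$ and $r\ge1$. There is a binary problem with at most $N$ models, a pool of size $O(r^3N^2)$, a uniform test distribution, and a set of models of prior mass at least $0.98$, with this property. If the true model is in that set, then for every depth-$r$ learner and every $n\le c\Gamma/r^9$, both $\mathcal M(\pi_n)$ and the true excess error of the OBC exceed $\varepsilon$. In particular,*

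$$\mathbb E\tau\ge0.98\,c\,\Gamma/r^9.$$

Proof. The signal models have prior mass at least $1-2\beta\ge0.98$. Under any of them, all flag labels are zero. By Lemma 5 and induction, the posterior is waiting at all times $n\le D-r$.

At a waiting posterior, $m(b,v)=b$ on the core. The core grid has an even number of points, so $b\ne1/2$ and the OBC prediction depends only on $b$. Under a signal model, its accuracy averaged over $v$ is at most $1/2+\beta$. The optimal accuracy is at least $1/2+a$. Hence the true excess error is at least $(1-\beta)^2(a-\beta)$. The signal models retain mass at least $1-2\beta$, so both this error and MOCU are at least

$$(1-4\beta)(a-\beta)\ge a-3\beta>\varepsilon.$$

By (3), $D=\lfloor c'\Gamma/r^8\rfloor$ for some $c'>0$ depending only on $\varepsilon$. Put $c=c'/4$. If $D\ge2r$, then $D-r\ge c\Gamma/r^9$ and we are done. If $D<2r$, then $c\Gamma/r^9<1$ and the claim concerns only $n=0$. In that case, omit the decoys and flags and give their prior mass to the null model. The same error calculation applies. □

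### 3.3 A Matching Guarantee for Soft MOCU

We now show that no problem is substantially harder. The first step is a standard reverse Chernoff estimate.

**Lemma 6** *Let $L^*=L^*_{\varepsilon,r-1}$. Then $\mathbb E[L^*\min\{1,L^*/N\}]\ge c/(r\Gamma)$.*

Proof. Let $s$ be a maximizer in (1). Write $\lambda=\lambda_\varepsilon(s)$ and $t=(1+2\varepsilon)^{1+s}/(2\lambda)$. The integer $j=\lfloor rt\rfloor$ is a mode of $\mathrm{Bin}(r-1,t)$, so it has probability at least $1/r$. With $l=(1+2\varepsilon)^j(1-2\varepsilon)^{r-1-j}$, this says

$$\mathbb P(L^*=l)\,l^{1+s}\ge\lambda^{r-1}/r.$$

Put $y=r(\log\lambda_\varepsilon)'(s)-\log N$. Since $(\log\lambda_\varepsilon)'(s)=t\log(1+2\varepsilon)+(1-t)\log(1-2\varepsilon)$, we have $|\log(l/N)-y|\le C$.

Optimality of $s$ gives $y=0$ if $0<s<1$, $y\ge0$ if $s=0$, and $y\le0$ if $s=1$. In each case $\min\{1,e^y\}=e^{sy}$, so $\min\{1,l/N\}\ge c(l/N)^s$. The value $l$ alone thus contributes at least $c\lambda^{r-1}N^{-s}/r=c/(\lambda r\Gamma)$ to the expectation. Finally, $\lambda\le2$. □

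**Lemma 7** *If $\mathcal M(\pi)>\varepsilon$, then some batch of $r$ queries gives a new predictive distribution $m'$ with*

$$\mathbb E\|m'-m\|_{L^2(\mu)}^2\ge\frac c{r^5\Gamma}.$$

The proof uses $r-1$ random queries to increase the posterior mass of the true model. The last query turns that mass into a change of predictions.

Proof. *Choosing the queries.* Put $\delta=\varepsilon/(4r)$ and $\mathcal X'=\{x:\mathcal M_x>\varepsilon-\delta\}$. Then $\mu(\mathcal X')\ge\delta$. By Lemma 1, $m(1-m)\ge\varepsilon/4$ on $\mathcal X'$. Let $\mu'=\mu(\cdot\mid\mathcal X')$. Norms and inner products below are in $L^2(\mu')$.

Draw $r$ queries independently from $\mu'$, and let $m_t$ be the predictive distribution after $t$ of them. Set $n=r-1$ and $g=\mathbb E\|m_r-m\|^2$. Since $m_t$ is a martingale,

$$\mathbb E\|m_t-m\|^2\le g\quad(t\le r),\qquad\mathbb E\|m_r-m_n\|^2\le g.\tag{11}$$

Let $Q$ be the law of one query and its label when the label is drawn from $m$. For $\theta$ in the support of $\pi$, let $L_\theta$ be the likelihood ratio of the first $n$ pairs with respect to $Q^n$. Put $L=\sum_\theta\pi(\theta)L_\theta$, so that $\pi_n(\theta)=\pi(\theta)L_\theta/L$.

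*Choosing the models.* Define

$$Y_\theta=\frac{\mathbb E_{\mu'}[A_\theta-\hat A_\theta]}{2\,\mathbb E_{\mu'}\bar m}\le1,\qquad\eta=\varepsilon-2\delta\ge\varepsilon/2.$$

Lemma 1 gives $\mathbb E_\pi Y_\theta\ge\varepsilon-\delta$, and hence $\pi(Y_\theta\ge\eta)\ge\delta$. Therefore

$$\Theta'=\{\theta:Y_\theta\ge\eta,\ \pi(\theta)\ge\delta/(2N)\}$$

has mass at least $\delta/2$. Since $|A_\theta-\hat A_\theta|=|p_\theta-m|$, every $\theta\in\Theta'$ satisfies $\|p_\theta-m\|\ge\varepsilon/2$. We will bound from both sides the quantity

$$W=\sum_{\theta\in\Theta'}\pi(\theta)\,\mathbb E_\theta\min\{1,\pi(\theta)L_\theta\}.$$

*Lower bound on $W$.* Fix $\theta\in\Theta'$ and let $Z=\{y=\psi_\theta(x)\}$. Both $Q(Z)$ and $1-Q(Z)$ are at most $\mathbb E_{\mu'}\bar m$, so Lemma 2 applies with this $\eta$. With $u=\pi(\theta)$, use the convex function $\chi(l)=ul^2/(1+ul)$. It lies between $\frac12l\min\{1,ul\}$ and $l\min\{1,ul\}$. Hence

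$$\mathbb E_\theta\min\{1,uL_\theta\}\ge\mathbb E_{Q^n}\chi(L_\theta)\ge\frac\delta4\,\mathbb E\big[L^*_{\eta,n}\min\{1,L^*_{\eta,n}/N\}\big].$$

For the same signs, $L^*_{\eta,n}\ge(1-\frac1{2r})^nL^*_{\varepsilon,n}\ge\frac12L^*_{\varepsilon,n}$. Lemma 6 now gives

$$W\ge\frac{c\,\delta^2}{r\Gamma}.\tag{12}$$

*Upper bound on $W$.* We discard two events. First, the chain rule for relative entropy and the Bernoulli bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ give, by (11),

$$\mathbb E_{Q^n}[L\log L-L+1]\le4rg/\varepsilon.$$

The integrand is nonnegative and exceeds $L/3$ when $L>4$. Thus $\mathbb P(L>4)\le12rg/\varepsilon$. Second, (11) gives $\mathbb P(\|m_n-m\|>\varepsilon/4)\le16g/\varepsilon^2$.

Outside these events, each $\theta\in\Theta'$ satisfies $\pi(\theta)L_\theta\le4\pi_n(\theta)$ and $\|p_\theta-m_n\|\ge\varepsilon/4$. Conditioning on the first $n$ pairs, we obtain

$$W\le Crg+C\,\mathbb E\sum_\theta\pi_n(\theta)^2\|p_\theta-m_n\|^4.\tag{13}$$

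Querying $x$ at the last step changes the prediction at $x'$ by a random amount with mean square

$$\frac{\mathrm{Cov}_{\pi_n}(p_\theta(x),p_\theta(x'))^2}{m_n(x)(1-m_n(x))},$$

interpreted as zero when the denominator vanishes. Average over $x,x'\sim\mu'$ and keep only the diagonal terms, as in the bound of Welch (1974):

$$\mathbb E\big[\|m_r-m_n\|^2\mid\pi_n\big]\ge\sum_{\theta,\theta'}\pi_n(\theta)\pi_n(\theta')\langle p_\theta-m_n,p_{\theta'}-m_n\rangle^2\ge\sum_\theta\pi_n(\theta)^2\|p_\theta-m_n\|^4.$$

With (11) and (13), this gives $W\le Crg$. By (12), $g\ge c/(r^4\Gamma)$. Since $\mu\ge\delta\mu'$, the random batch satisfies the claimed bound on average, and so does some fixed batch. □

**Theorem 2** *Fix $\varepsilon\in(0,1/2)$ and $0<k<\infty$. On every binary problem with at most $N$ models and for every $r\ge1$, block and batch Soft MOCU satisfy $\mathbb E\tau\le C_{\varepsilon,k}\,r^6\Gamma$. Rolling Soft MOCU satisfies $\mathbb E\tau\le C_{\varepsilon,k}\,r^7\Gamma$.*

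Proof. We have $f_k''(m)=k\,\mathrm{sech}^2(k(m-\frac12))\ge ke^{-k}$. By Lemma 7 and the martingale property of predictions, whenever $\mathcal M(\pi)>\varepsilon$ some batch has

$$G_r\ge\Delta:=\frac{c\,ke^{-k}}{r^5\Gamma}.$$

The values of $F$ lie in an interval of length $1/2$, and all gains are nonnegative. For the block and batch methods, the expected number of blocks that start with MOCU above $\varepsilon$ is therefore at most $1/(2\Delta)$. Each block uses $r$ labels.

For the rolling method, we use the plan-shifting argument of receding-horizon control (Mayne et al., 2000). Define

$$\Psi(\pi)=F(\pi)+\max_{\rm plans}\sum_{j=1}^r\mathbb EF(\pi_j).$$

Its values lie in an interval of length $(r+1)/2$. After the first query of a maximizing plan, one available plan is its remainder followed by an arbitrary query. Consequently, when $\mathcal M(\pi)>\varepsilon$, the gains of the maximizing plan satisfy

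$$\mathbb E\Psi(\pi_1)-\Psi(\pi)\ge G_r\ge\frac1r\sum_{j=1}^rG_j\ge\frac\Delta r.$$

Summing up to $\tau$ gives $\mathbb E\tau\le r(r+1)/(2\Delta)$. □

## 4 ASYMPTOTIC RESULTS

Fix $\varepsilon$ and $k$. For any one of the three Soft MOCU learners, let $T(N,r)$ be the supremum of $\mathbb E\tau$ over binary problems with at most $N$ models. Theorems 1 and 2 give

$$c\,\Gamma/r^9\le T(N,r)\le C_{\varepsilon,k}\,r^7\,\Gamma.\tag{14}$$

### 4.1 Soft MOCU with Different Schedules for $k$

For fixed $r$, we have $\Gamma=\Theta(N)$ and hence $T(N,r)=\Theta(N)$. Theorem 1 allows $k$ to be chosen afresh at each planning step, using the entire history. Adapting $k$ can therefore improve the worst case at any fixed depth by at most a constant factor. The same is true of switching among Soft MOCU, ELR, the Brier score and EPIG. On the problem of Theorem 1, random sampling needs at most $B=O(\log N)$ labels in expectation.

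### 4.2 Soft MOCU with Different Depths

**Corollary 1** *(a) If $r=\lceil\rho B\rceil$ for a fixed $\rho>0$, then $T(N,r)=N^{E(\rho)+o(1)}$, where*

$$E(\rho)=\max_{0\le s\le1}\Big[s-\rho\,\frac{\log\lambda_\varepsilon(s)}{I_\varepsilon}\Big].$$

*This exponent is positive if and only if $\rho<1$.*

*(b) For depths $r=O(\log N)$, $T(N,r)$ is bounded by a power of $\log N$ if and only if $(B-r)_+=O(\sqrt{B\log B})$.*

Proof. The formula in (a) follows from (1) and (14). The second derivative of $\log\lambda_\varepsilon$ is the variance of a nondegenerate two-point variable, and it lies between positive constants on $[0,1]$. Hence

$$cs^2\le\log\lambda_\varepsilon(s)-sI_\varepsilon\le Cs^2.$$

For $r\ge B$ this gives $\Gamma=1$. For $r<B$, taking $s$ to be a small multiple of $(B-r)/B$ gives $\log\Gamma\ge c(B-r)^2/B$. In the other direction,

$$\log\Gamma\le\min\{I_\varepsilon(B-r),\ C(B-r)^2/r\}\le C(B-r)^2/B.$$

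Thus $\log\Gamma=\Theta((B-r)_+^2/B)$. The remaining claims follow from (14). □

The exponent has two regimes. When $\rho\le I_\varepsilon/(\log\lambda_\varepsilon)'(1)$, the maximum is at $s=1$, and each further level of look-ahead divides $\Gamma$ by $1+4\varepsilon^2$. At larger depths the benefit of each level diminishes, and the exponent vanishes quadratically at $\rho=1$.

For small targets the curve takes a simple form. Since $\log\lambda_\varepsilon(s)/I_\varepsilon\to s(1+s)$ uniformly on $[0,1]$ as $\varepsilon\to0$,

$$E(\rho)\longrightarrow\begin{cases}1-2\rho,&0<\rho\le1/3,\\[2pt](1-\rho)^2/(4\rho),&1/3\le\rho\le1,\\[2pt]0,&\rho\ge1.\end{cases}$$

In this limit, planning optimally over half of the minimax budget gives the exponent $1/8$.

## 5 CONCLUSIONS

For finite binary problems and a fixed target MOCU, we determined the worst-case label complexity of block, batch and rolling Soft MOCU at every planning depth, up to factors polynomial in the depth. Smoothing ensures convergence, but the one-step method can need exponentially more labels than random sampling. Adapting the smoothing does not remove this gap. Look-ahead brings the cost down to a power of $\log N$ only when the plan spans almost the entire minimax budget.

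The lower bound concerns objectives that average an admissible score of the pointwise predictive distribution. It does not cover information gain about the model, or other objectives that use more of the posterior. We have not proved a matching upper bound for unsmoothed ELR, or for a learner that replans after each label while maximizing only $G_r$. These cases, and the exact exponent for more than two classes, remain open.
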